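# On Likelihood-Free Testing with Rare Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mixed likelihood-free hypothesis testing, one must decide whether real data contain a fraction $\delta$ of signal, given only simulations of signal and background. Gerber, Jiang, Polyanskiy and Sun (2023) bounded the sample complexity of this problem for classes defined by a kernel and left its dependence on $\delta$ open. We determine that dependence, along with the dependence on the error probability and on misspecification. We then determine the sample complexity for an *arbitrary* set of bounded differences between signal and background, with three unequal sample sizes, in terms of one classical error exponent. The test attaining this general bound is built from a posterior mean, which can be written as regression with a posterior kernel, in the sense of Simon (2022).

## 1 Introduction

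A search for a new particle compares real collisions with two simulated samples, one of background and one of signal. Neither density can be evaluated, and the signal, if present, makes up only a small fraction $\delta$ of the real data. How many real and simulated events are needed?

For $\delta=1$, this is likelihood-free hypothesis testing, whose minimax theory is known for several classes (Gerber and Polyanskiy, 2024; Gerber, Han and Polyanskiy, 2023; Jia and Polyanskiy, 2025). Gerber, Jiang, Polyanskiy and Sun (2023), henceforth GJPS, introduced the case of small $\delta$ for distributions separated in maximum mean discrepancy (MMD). Their upper and lower bounds on the number of simulations differ by up to $\delta^{-2}$, and they name the dependence on $\delta$ as the most important question their theory leaves open. They also leave open the dependence on the error probability and on misspecification. We know of no later improvement.

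We answer all three questions, and then remove the assumption that a kernel defines the class. For a general class, the test must learn from the data where the signal lies. Our tool is a posterior mean. Simon (2022) observed that kernel regression with the second moment of the *posterior* returns the posterior mean, whatever the prior. We have no prior, so we construct one by tilting pure noise toward the outcomes on which a given detector fires. The resulting posterior mean turns the detector into a linear statistic, which continues to work when the signal is diluted.

Section 2 fixes the problem. Section 3 states the results and analyzes the posterior mean, and Section 4 describes their limits. The remaining proofs are in the appendices.

## 2 Preliminaries

Let $\mu$ be a probability measure with $H=L^2(\mu)$ separable. We identify distributions with their $\mu$-densities, which are assumed to be at most $B$, where $B\ge2$. We receive $n_p$ draws from a background $p$, $n_q$ draws from a signal $q$, and $m$ draws from
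$$z=(1-\nu)p+\nu q .$$
All draws are independent, $n_p,m\ge1$, and $n_q\ge0$. The task is to test $\nu=0$ against $\nu\ge\delta$.

A test is a $[0,1]$-valued function of the data, giving the probability of declaring a signal. It *solves* the problem over a class if both error probabilities are at most $\alpha$ throughout the class. We assume $0<\delta\le1/2$ and $0<\alpha\le1/16$, and write $L=\log(1/\alpha)$.

We will compare this problem with Gaussian white noise. An observation $Y=\theta+\xi$ consists of the coordinates of $\theta\in H$ in an orthonormal basis, each with independent $N(0,1)$ noise. Its law is $\mathbb P_\theta$, and $Y(h)\sim N(\langle\theta,h\rangle,\|h\|^2)$. For a set $\mathcal D\subset H$, define the *detection exponent*
$$
\mathcal E(N)=\sup\Big\{\log\frac1{\mathbb E_0F}\ :\ F\text{ is a test with }\mathbb E_{\sqrt N d}[1-F]\le\alpha\text{ for all }d\in\mathcal D\Big\}.
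$$
This is the best significance attainable in minimax signal detection (Ingster and Suslina, 2003). We use three standard facts.

- **Splitting.** From $\sqrt N f+\xi$ and independent randomness, one can generate independent observations $c_jf+\xi_j$ whenever $\sum_jc_j^2\le N$. In particular, $\mathcal E$ is nondecreasing.
- **Majority vote.** For odd $k$, a vote among $k$ independent runs turns an error probability $a\le1/16$ into at most $(4a)^{k/2}\le a^{k/4}$.
- **Second moment.** If $d,d'$ are independent draws from a prior on $\mathcal D$, Cauchy–Schwarz gives $(1-\alpha)^2\le\mathbb E_0F\cdot\mathbb Ee^{N\langle d,d'\rangle}$ for each $F$ above. Hence
$$\mathcal E(N)\le\log\mathbb Ee^{N\langle d,d'\rangle}+\tfrac14.\tag{1}$$

## 3 Given and Learned Kernels

There are two kinds of knowledge one might have about the *contrast* $q-p$.

- **Setting 1:** the contrast is large in the MMD of a given kernel. This is the setting of GJPS.
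- **Setting 2:** the contrast lies, up to scale, in a given but arbitrary set. A useful kernel must then be learned.

### 3.1 Testing with a Given Kernel

Let $K$ be a bounded positive semidefinite kernel. We center it under $\mu$, which leaves the MMD unchanged. Its integral operator has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_1>0$, and orthonormal mean-zero eigenfunctions $e_j$. Put $\langle f,g\rangle_K=\langle f,Kg\rangle$ and $\kappa=\|\sum_j\lambda_je_j^2\|_\infty\le\sup_xK(x,x)$.

GJPS take $n_p=n_q=n$ and allow the mixture to be misspecified. Their class consists of all triples of densities bounded by $B$ with
$$
\|q-p\|_K\ge\varepsilon,\qquad z-p=\nu(q-p)+v,\qquad \langle v,q-p\rangle_K=0,\qquad\|v\|_K\le R\|q-p\|_K.
$$
For fixed $B$, they show that it suffices to have
$$\min(n,m)\gtrsim\frac{(1+R)^2\lambda_1L}{\delta^2\varepsilon^2},\qquad\min(n,\sqrt{nm})\gtrsim\frac{\|\lambda\|_2L}{\delta\varepsilon^2}.$$
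For large $m$, their lower bound on $n$ is at most of order $\|\lambda\|_2\sqrt L/\varepsilon^2$, with no dependence on $\delta$ or $R$. The true region is as follows.

**Proposition 1 (Sample complexity for MMD classes).** *Consider the conditions*
$$
\min(n,m)\ge A\frac{\lambda_1L}{\delta^2\varepsilon^2},\qquad
\min(n,\sqrt{nm})\ge A\frac{\|\lambda\|_2\sqrt L}{\delta\varepsilon^2},\qquad
n\ge A\frac{R^2\lambda_1L}{\delta^2\varepsilon^2}.\tag{2}
$$
*There are absolute constants $c,C>0$ such that, in Setting 1, these conditions are sufficient with $A=CB$. They are necessary with $A=c$, provided*
$$
\varepsilon\sqrt\kappa\le\frac{\|\lambda\|_2}{1024},\qquad
\max(1,R)\,\varepsilon\|e_1\|_\infty\le\frac{\sqrt{\lambda_1}}4,\qquad
\varepsilon\|e_2\|_\infty\le\frac{\sqrt{\lambda_2}}4\ \text{ if }R>1.\tag{3}
$$

The proof is in Appendix C. Condition (3) ensures that the hard instances are bounded densities. Since $\|e_j\|_\infty\le\sqrt{\kappa/\lambda_j}$, it holds for all small $\varepsilon$ whenever $\lambda_2>0$.

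**Remark.** GJPS argue that a simulation cost growing with $1/\delta$ at every $m$ must be suboptimal, on the grounds that estimating $p$ and $q$ to accuracy $\varepsilon/10$ should be enough. Proposition 1 shows otherwise. Data from $z$ can be explained either by the background $z$ alone, or by the background $(z-\delta q)/(1-\delta)$ plus signal. Only background simulations can distinguish these explanations.

### 3.2 Testing with a Posterior Mean

Let $\mathcal D$ be any nonempty set of mean-zero functions bounded in absolute value by $1/4$. In Setting 2 the mixture is well specified, and the class consists of all pairs of densities bounded by $B$ with
$$q-p=td\quad\text{for some }d\in\mathcal D,\ t\ge1.$$
We assume no convexity, symmetry or smoothness. The sample sizes and signal rate enter only through
$$
r=\delta^2\min(n_p,m),\qquad N=r+N_0,\qquad\text{where }N_0=\min\{n_q,\max(n_p,m)\}.
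$$
Informally, $N$ measures the data available for learning the contrast, and $r$ measures the data available for checking whether it is present.

**Proposition 2 (Sample complexity for arbitrary contrasts).** *Consider the condition*
$$\mathcal E(N)>4\,\frac Nr\,L.\tag{$\star$}$$
*There is an absolute constant $C$ such that the following hold in Setting 2.*

*(a) If $(n_p,n_q,m)$ satisfies $(\star)$, the problem is solvable with sample sizes $\lceil CB\rceil(n_p,n_q,m)$.*

*(b) If the problem is solvable with sample sizes $(n_p,n_q,m)$, then $C(n_p,n_q,m)$ satisfies $(\star)$.*

The difficulty in (a) is that $(\star)$ supplies only a detector. It may be highly nonlinear, it returns one bit, and it needs a signal of strength $\sqrt N$. The real data may offer only strength $\sqrt r$. We must therefore extract a direction from the detector.

We use a posterior mean, which also arises in the construction of Simon (2022). Given a prior over target functions $f$ and exact training labels $\mathcal Y\ne0$, set
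$$K_{\rm post}(x,x')=\mathbb E[f(x)f(x')\mid\text{training data}].$$
The training Gram matrix is $\mathcal Y\mathcal Y^\top$, and kernel regression returns $\mathbb E[f(x)\mid\text{training data}]$. The prior need not be Gaussian.

Our target function will be the data stream itself. Adding an independent Brownian bridge to $tY$ turns $Y=\theta+\xi$ into a path $Y_t=t\theta+W_t$, $0\le t\le1$. Here $W$ is a standard Brownian motion in each coordinate, and $Y_1=Y$. Given a $\{0,1\}$-valued detector $F$ with $a=\mathbb P_0(F=1)>0$, take as prior the law of the pure-noise path, reweighted by
$$w=\frac{a+F(Y_1)}{2a}.$$
At time $t$, the training labels are the coordinates of $Y_t$. (If there are infinitely many, we condition on all and regress on finitely many.) As in posterior-kernel regression, we predict the endpoint by its posterior mean $\widehat Y_{1|t}$. We keep the predicted slope and its average:
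$$
h_t=\frac{\widehat Y_{1|t}-Y_t}{1-t},\qquad\bar h=\int_0^1h_t\,dt,\qquad h=\frac{\bar h}{\|\bar h\|}.
$$
If $\bar h=0$, let $h$ be any unit vector. Although the prior is artificial, $h$ has a guarantee under every true $\theta$.

**Proposition 3 (Alignment of the posterior direction).** *Let $u>0$ satisfy $G:=\log\frac1{2a}-2u>0$. For every $\theta\in H$,*
$$\mathbb P_\theta\big(\langle h,\theta\rangle\ge\sqrt G\big)\ge\mathbb P_\theta(F=1)-e^{-u}.$$

**Proof of Proposition 3.** Work first under $\mathbb P_0$. The martingale $M_t=\mathbb E_0[w\mid Y_t]$ is bounded, starts at $1$, and is at least $1/2$. By Bayes' rule, coordinatewise,
$$M_th_t=\frac{\mathbb E_0[w\,(Y_1-Y_t)\mid Y_t]}{1-t}.$$
Bessel's inequality shows that this vector lies in $H$, with mean squared norm at most $\mathbb E_0w^2/(1-t)$.

We claim that $dM_t=M_t\langle h_t,dY_t\rangle$. If $w$ is replaced by a smooth function of finitely many coordinates with bounded derivatives, this is Itô's formula followed by Gaussian integration by parts. The general case follows by $L^2$ approximation on each interval $[0,t]$ with $t<1$, using the preceding bound and the Itô isometry. The isometry also gives $\mathbb E_0\int_0^1\|h_t\|^2dt\le4\operatorname{Var}_0(w)<\infty$. Applying Itô's formula to $\log M_t$ yields
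$$\log w=\int_0^1\langle h_t,dY_t\rangle-\frac12\int_0^1\|h_t\|^2dt.$$

The path laws under $\theta$ and $0$ are equivalent, so this identity also holds under $\mathbb P_\theta$, where $dY_t=\theta\,dt+dW_t$. The stochastic exponential of $\frac12\int\langle h_t,dW_t\rangle$ has mean at most one. Hence, with probability at least $1-e^{-u}$,
$$\int_0^1\langle h_t,dW_t\rangle\le\frac14\int_0^1\|h_t\|^2dt+2u.$$
If in addition $F(Y)=1$, then $\log w\ge\log\frac1{2a}$, and Jensen's inequality gives
$$G\le\int_0^1\Big(\langle h_t,\theta\rangle-\frac14\|h_t\|^2\Big)dt\le\langle\bar h,\theta\rangle-\frac14\|\bar h\|^2.$$
Thus $\bar h\ne0$ and $\langle h,\theta\rangle\ge G/\|\bar h\|+\|\bar h\|/4\ge\sqrt G$. ∎

Under $(\star)$, this gives a unit vector with $\langle h,q-p\rangle\gtrsim\sqrt{L/r}$. A signal at rate $\delta$ then moves the mean of $h$ by order $\sqrt{L/\min(n_p,m)}$, which is just enough to detect. Appendix B completes the proof of Proposition 2, using Appendix A to pass between white noise and samples.

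**Remark.** The process $h_t$ is known in probability as the Föllmer drift (Föllmer, 1985; Lehec, 2013), and averaging it is an online-to-batch conversion (Cesa-Bianchi et al., 2004). Distinguishers are also turned into predictors by the hybrid arguments of Vadhan (2017) and Kothari and Livni (2018), which lose polynomial factors in sample size.

**Remark.** The proof of (b) uses only densities $1+sd$ with $|s|\le2$, so it also covers classes with a structured background. Let $\mathcal K$ be any symmetric convex set of mean-zero functions bounded by $1$, such as a Hölder or Besov ball so bounded. Consider $p,q\in1+\mathcal K$ separated by $\varepsilon$ in any seminorm $\|\cdot\|_*$, and put $\mathcal D_\varepsilon=\{d\in\mathcal K/4:\|d\|_*\ge\varepsilon\}$. Then (b) applies with $\mathcal D_\varepsilon$ and (a) applies with $\mathcal D_{\varepsilon/8}$.

### 3.3 Discussion

Proposition 2 has two consequences that do not require computing $\mathcal E$. We give these first, followed by an example.

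**The value of real data.** When $n_p=n_q=n$, both $r$ and $N$ depend on $m$ only through $\min(n,m)$. Real data beyond the number of simulations are therefore worth at most a constant factor, however rare the signal.

**The value of signal simulations.** If $n_q\le r$, then $N\le2r$. Applying (b) and then (a) shows that the signal simulations can be discarded at a constant-factor cost. They can improve the order of the sample complexity only once their number exceeds $\delta^2\min(n_p,m)$. For $n_p\ge m$, this threshold is smaller by a factor $\delta$ than the number of signal events in the real data.

**The value of learning the kernel.** Let $\mathcal D=\{\varepsilon e_1,\dots,\varepsilon e_M\}$, where the $e_j$ are orthonormal, mean-zero and $\pm1$-valued, and $\varepsilon\le1/4$. Thresholding the largest coordinate at $\sqrt N\varepsilon/2$ gives errors at most $Me^{-N\varepsilon^2/8}$ and $e^{-N\varepsilon^2/8}$. Conversely, (1) gives $\mathcal E(N)\le\log(1+(e^{N\varepsilon^2}-1)/M)+\frac14$. For fixed $B$ and $n_p=n_q=n$, the solvable region is therefore
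$$\min(n,m)\gtrsim\frac L{\delta^2\varepsilon^2},\qquad n\gtrsim\frac{\log M}{\varepsilon^2}.$$
The cost of identifying the signal is logarithmic in $M$ and does not depend on $\delta$.

For comparison, take any fixed kernel $K$ and the $K$-inner product of independent white-noise estimates of $q-p$ and $z-p$. At $\nu=\delta$, its mean is $\delta\varepsilon^2\langle e_j,Ke_j\rangle$. Its null variance is at least $\sum_j\langle e_j,Ke_j\rangle^2/(n\min(n,m))$. The mean exceeds the standard deviation for every $j$ only if $n\ge\sqrt M/(\delta\varepsilon^2)$.

## 4 Conclusions

For MMD classes, the dependence on the signal rate in the upper bound of GJPS is unavoidable. The dependence on confidence improves to $\sqrt L$ in the term involving $\|\lambda\|_2$, and misspecification costs simulations but no real data. For arbitrary bounded contrasts, the white-noise detection exponent determines the whole trade-off, and a posterior mean converts an optimal detector into a test attaining it.

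These results concern sample size, and we make no claim that the tests are computationally efficient. The constants are large, and we have not determined the sharp dependence on $B$. Unbounded densities, and the lower bound of Proposition 1 outside the range (3), are not covered.

## A White-Noise Proofs

We first show that tests can be moved between samples and white noise at constant cost. Unlike asymptotic equivalence (Nussbaum, 1996), this needs no smoothness. The argument uses linear maps that contract $L^2$ norms but need not preserve positivity. It is related to the less-noisy comparison of channels (Makur and Polyanskiy, 2018), and part (a) rests on the classical correspondence between Wiener and Poisson chaos (see Last and Penrose, 2011).

Say that a test $F'$ *imitates* $F$ if $\mathbb EF'\le4\mathbb EF$ and $\mathbb E[1-F']\le4\mathbb E[1-F]$ at every parameter value under consideration.

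**Proposition 4 (Transfer of tests).** *Let $f_1,f_2,f_3$ be unknown densities.*

*(a) Over all $f_j\le B$, any test based on independent observations $\sqrt{n_j}f_j+\xi_j$ is imitated by a test based on independent $\mathrm{Poisson}(Bn_j)$ numbers of draws from the $f_j$.*

*(b) Over all $\frac12\le f_j\le2$, any test based on $n_j$ draws from each $f_j$ is imitated by a test based on independent observations $\sqrt{2n_j}(f_j-1)+\xi_j$.*

**Proof of Proposition 4.** It suffices to give a linear map $F\mapsto\widehat F$, not depending on the densities, with $\widehat1=1$ and $\mathbb E\widehat F^2\le\mathbb EF^2$. Markov's inequality applied to $\widehat F^2$ and $(1-\widehat F)^2$ then shows that $\mathbf 1\{\widehat F\ge1/2\}$ imitates $F$.

*(a)* Put the measure $\omega=\bigsqcup_jB^2n_j\mu$ on three disjoint copies of the sample space, and let $\theta=f_j/B\in[0,1]$ on copy $j$. Up to an isometry, the Gaussian data are $\theta+\xi$ in $L^2(\omega)$. The samples form a Poisson process of intensity $\theta\,d\omega$.

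Let $g_k^\theta\in L^2(\omega^k)$ be the $k$th derivative of $\theta\mapsto\mathbb EF(\theta+\xi)$. The Wiener chaos expansion and Taylor's formula give
$$
\mathbb EF(\theta+\xi)^2=\sum_{k\ge0}\frac{\|g_k^\theta\|^2}{k!},\qquad
g_k^{\theta'}=\sum_{i\ge0}\frac{\langle g_{k+i}^\theta,(\theta'-\theta)^{\otimes i}\rangle}{i!},\tag{4}
$$
where the inner product integrates out $i$ arguments. Define $\widehat F=\sum_Sg^0_{|S|}(x_S)$, summing over all subsets $S$ of the indices of the observed points.

Suppose first that $F$ is a polynomial in finitely many coordinates. Expand $\widehat F^2$ over pairs $S,T$, and group terms by the sizes $k,i,l$ of $S\cap T$, $S\setminus T$ and $T\setminus S$. The factorial moment formula for Poisson processes and (4) give
$$
\mathbb E\widehat F^2=\sum_{k,i,l}\frac1{k!\,i!\,l!}\int\langle g^0_{k+i},\theta^{\otimes i}\rangle\langle g^0_{k+l},\theta^{\otimes l}\rangle\,\theta^{\otimes k}d\omega^k
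=\sum_k\frac1{k!}\int(g_k^\theta)^2\,\theta^{\otimes k}d\omega^k.
$$
Since $\theta\le1$, this is at most $\mathbb EF(\theta+\xi)^2$.

For general $F$, fix $\theta$ and approximate $F$ by polynomials in $L^2(\mathbb P_\theta)$. By (4),
$$\|g_k^0\|\le\|F\|_{L^2(\mathbb P_\theta)}\sum_i\frac{\sqrt{(k+i)!}}{i!}\|\theta\|^i,$$
and the series converges. By linearity, the kernels of the approximants converge to $g_k^0$ in $L^2(\omega^k)$. Along a subsequence they converge almost everywhere for all $k$. The transformed approximants then converge almost surely to $\widehat F$, and Fatou's lemma gives the inequality.

*(b)* Split the Gaussian data into one independent observation $Y=\sqrt2(f-1)+\xi$ for each required draw from a density $f$. For $g\in L^2(\mu)$ with $\mu$-mean $\bar g$, set
$$\Lambda g=\bar g+Y(g-\bar g)/\sqrt2.$$
Then $\mathbb E\Lambda g=\int gf\,d\mu$. Also $\operatorname{Var}(\Lambda g)=\frac12\operatorname{Var}_\mu(g)\le\operatorname{Var}_f(g)$, because $f\ge\frac12$. Thus $\Lambda$ is a contraction from $L^2(f\,d\mu)$ to $L^2$ of the law of $Y$, and $\Lambda1=1$.

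A tensor product of Hilbert space contractions is a contraction. We therefore obtain $\widehat F$ by applying $\Lambda$ in each argument of $F$, first for finite sums of products and then by continuity. The limit does not depend on the densities, since the norms on the domain are equivalent and the Gaussian laws have the same null sets. ∎

We also need a detector that keeps working when the signal is stronger than expected.

**Proposition 5 (Unknown amplitude).** *For every white-noise test $F$, there is a $\{0,1\}$-valued test $F^*$ such that $\mathbb E_0F^*\le16\,\mathbb E_0F$ and $\mathbb E_{t\theta}[1-F^*]\le2\,\mathbb E_\theta[1-F]$ for all $\theta$ and all $t\ge1$.*

**Proof of Proposition 5.** Put $T_\rho F(y)=\mathbb EF(\rho y+\sqrt{1-\rho^2}\,\xi)$. Let $F^*=1$ exactly when $\sup_\rho T_\rho F\ge1/2$, with $\rho$ ranging over the rationals in $(0,1)$.

The first bound follows from the argument of Rota (1962). For a stationary Ornstein–Uhlenbeck process $X_s$, the variables $V_s=T_{e^{-s}}F(X_s)=\mathbb E[F(X_0)\mid X_{s'},\,s'\ge s]$ form a reverse martingale. Moreover, $\mathbb E[V_s\mid X_0]=T_{e^{-2s}}F(X_0)$. Jensen's and Doob's inequalities give $\mathbb E_0(\sup_\rho T_\rho F)^2\le4\mathbb E_0F^2$, and Markov's inequality gives the claim.

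For the second bound, Markov's inequality gives $\mathbb E_{t\theta}[1-F^*]\le2\mathbb E_{\rho t\theta}[1-F]$ for each rational $\rho\in(0,1)$. Let $\rho\to1/t$ and use continuity of Gaussian shifts in total variation. ∎

## B Proofs for Arbitrary Contrasts

**Proof of Proposition 2(a).** We may assume the class is nonempty. We build a test in white noise and then transfer it.

Let $a=\alpha^{4N/r}$. By $(\star)$, some detector at strength $\sqrt N$ has errors at most $a$ and $\alpha$. Take a majority of 17 runs and apply Proposition 5. The resulting $F^*$ satisfies
$$\mathbb E_0F^*\le16a^4\le a^3,\qquad\mathbb E_{t\sqrt{17N}d}[1-F^*]\le2\alpha^4\quad(d\in\mathcal D,\ t\ge1).$$
Let $C_1\ge68$ be a large absolute constant. Suppose we have two independent sets of white-noise observations of $(p,q,z)$, each of sizes $C_1(n_p,n_q,m)$. Each set gives an estimate of $z-p$ with noise variance at most $2\delta^2/(C_1r)$ per coordinate.

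*Case 1: $N_0<r$.* Here $N\le2r$, so this variance is at most $\delta^2/(17N)$. After adding noise and rescaling, we observe $(\nu/\delta)\sqrt{17N}(q-p)+\xi$. Applying $F^*$ gives errors at most $2\alpha^4$. The signal simulations are not used.

*Case 2: $N_0\ge r$.* Let $g=p$ if $n_p\ge m$, and $g=z$ otherwise. Each set gives an estimate of $q-g$ with noise variance at most $2/(C_1N_0)\le1/(17N)$. From the first set, form $\sqrt{17N}(q-g)+\xi$, and compute the posterior direction $h$ of $F^*$.

If $\nu=0$, then $q-g=q-p$. Apply Proposition 3 with $u=4L$, for which
$$G\ge12(N/r)L-\log2-8L\ge3(N/r)L.$$
With probability at least $1-3\alpha^4$, we obtain
$$\langle h,q-g\rangle\ge\gamma:=\sqrt{3L/(17r)}.\tag{5}$$

Use the second set to form estimates $S_1$ of $\langle h,q-g\rangle$ and $S_2$ of $\langle h,z-p\rangle$. Declare that there is no signal exactly when
$$S_1\ge\gamma/2\quad\text{and}\quad S_2\le\delta\gamma/8.$$
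Given $h$, the estimates are Gaussian with variances at most $2/(C_1r)$ and $2\delta^2/(C_1r)$. For large $C_1$, their errors are smaller than $\gamma/4$ and $\delta\gamma/8$, except with total probability $2\alpha^4$. Assume these error bounds hold.

If $\nu=0$ and (5) holds, the rule is correct. If $\nu\ge\delta$ and $S_1<\gamma/2$, it is also correct. Suppose finally that $\nu\ge\delta$ and $S_1\ge\gamma/2$, so that $\langle h,q-g\rangle>\gamma/4$. Since $q-g$ is either $q-p$ or $(1-\nu)(q-p)$, we get $\langle h,q-p\rangle>\gamma/4$. Then $\langle h,z-p\rangle>\delta\gamma/4$ and $S_2>\delta\gamma/8$, so the rule is again correct. Both error probabilities are thus at most $5\alpha^4$.

*Transfer.* Proposition 4(a) gives a test with errors at most $20\alpha^4$, using Poisson sample sizes of means $2C_1B(n_p,n_q,m)$. Any pair in the class has $\|q-p\|^2\le2B$, so some $d\in\mathcal D$ has $\|d\|^2\le2B$. For the point mass at $d$, (1) and $(\star)$ give $2Br\ge3L$.

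We have $n_p,m\ge r$, and $n_q\ge r$ whenever signal simulations are used. Each relevant Poisson mean is therefore at least $3C_1L$. A Poisson variable of mean $M$ exceeds $2M$ with probability at most $e^{-M/3}$. Fixed sample sizes of twice the means consequently give errors at most $23\alpha^4\le\alpha$. ∎

**Proof of Proposition 2(b).** Let $\delta'=\delta/(1-\delta)\le2\delta$. For $d\in\mathcal D$, consider triples $(p,z,q)=(1+s_1d,\,1+s_2d,\,1+s_3d)$ with coefficient vectors
$$
s^0=(0,0,1)-\eta(1,1,1),\qquad
s^1=\begin{cases}s^0+(0,\delta,0)&\text{if }m\le n_p,\\ s^0-(\delta',0,0)&\text{if }m>n_p.\end{cases}
$$
Here $\eta=0$ if $n_q\le\max(n_p,m)$, and $\eta=1$ otherwise. All densities lie in $[\frac12,\frac32]$. The contrasts are $d$ or $(1+\delta')d$, and the signal rates for $s^0$ and $s^1$ are $0$ and $\delta$.

Take a majority of 17 runs of the given test and apply Proposition 4(b). We obtain a white-noise test $F$ on $H^3$ that distinguishes the means $A^0\otimes d$ and $A^1\otimes d$, where
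$$A^i=\sqrt{34}\,\big(\sqrt{n_p}\,s^i_1,\ \sqrt m\,s^i_2,\ \sqrt{n_q}\,s^i_3\big).$$
Its errors are at most $4\alpha^4\le\alpha^3$ for every $d\in\mathcal D$. With $\Delta=A^1-A^0$, we have $|A^0|^2\le68N_0$ and $|\Delta|^2\le136r$.

We now build a detector. Choose an odd integer $k\in[17N/r,19N/r]$. Since $2|A^0|^2+2k|\Delta|^2\le5304N$, the observation $\sqrt{5304N}d+\xi$ can be split into independent pieces
$$U=A^0\otimes d+\xi_0/\sqrt2,\qquad Y_j=\sqrt2\,\Delta\otimes d+\xi_j\quad(1\le j\le k).$$
Compute $a(U)=\mathbb E_\xi F(U+\xi/\sqrt2)$. The detector fires if $a(U)\le\alpha$ and a majority of the $k$ tests $F(U+Y_j/\sqrt2)$ fire.

When $d=0$, the votes are conditionally independent given $U$, each with probability $a(U)$. The false alarm probability is therefore at most $\alpha^{k/4}<\alpha^{4N/r}$.

When $d\in\mathcal D$, the variable $U+\xi/\sqrt2$ is a white-noise observation of $A^0\otimes d$, and $U+Y_j/\sqrt2$ is one of $A^1\otimes d$. By Markov's inequality, with probability at least $1-2\alpha^2$, both $a(U)$ and the conditional failure probability of a vote are at most $\alpha$. The detector thus misses with probability at most $2\alpha^2+\alpha^{k/4}\le\alpha$.

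It follows that $\mathcal E(CN)>4(N/r)L$ for every $C\ge5304$. Multiplying all sample sizes by $C$ replaces $N$ by $CN$ and preserves $N/r$. ∎

## C Proofs for MMD Classes

Write $b=\min(n,m)$. For independent standard Gaussian sequences $\zeta,\zeta'$ and an operator $T$ with singular values $s_j$,
$$
\mathbb Ee^{t\langle\zeta,T\zeta'\rangle}=\prod_j(1-t^2s_j^2)^{-1/2}\le e^{t^2\|T\|_{\rm HS}^2}\qquad\text{if }|t|\,\|T\|_{\rm op}\le1/\sqrt2.\tag{6}
$$

**Proof of Proposition 1, sufficiency.** The conditions (2) are homogeneous in the sample sizes. It is therefore enough to assume them with $A=1$, allowing real $n,m$, and to solve the problem with $O(B)$ times as many samples.

Put $d=q-p$. From white-noise observations of sizes $6C_1(n,n,m)$, form independent estimates $U,U'$ of $d$ with noise variance $\sigma_1^2=1/(C_1n)$, and $V$ of $z-p$ with noise variance $1/(C_1b)$. Declare a signal when
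$$S=\langle U,\,V-\tfrac\delta2U'\rangle_K>0.$$
Let $\beta=\nu-\delta/2$, so that $|\beta|\ge\delta/2$ and the sign of $\beta$ is the correct answer. The second argument of $S$ equals $\beta d+v+\sigma_2\xi'$, where $\sigma_2^2\le2/(C_1b)$. Thus
$$
S=\beta\|d\|_K^2+\sigma_2\xi'(Kd)+\sigma_1\xi\big(K(\beta d+v)\big)+\sigma_1\sigma_2\sum_j\lambda_j\xi(e_j)\xi'(e_j).
$$
We have $\|Kd\|\le\sqrt{\lambda_1}\|d\|_K$ and $\|K(\beta d+v)\|\le\sqrt{\lambda_1}(|\beta|+R)\|d\|_K$. By (6) and Chernoff's bound, the last sum is at most $2\|\lambda\|_2\sqrt u+2\lambda_1u$ in absolute value, except with probability $2e^{-u}$. Take $u=4L$ and apply Gaussian tail bounds to the two linear terms. With probability at least $1-6\alpha^4$,
$$
\frac{|S-\beta\|d\|_K^2|}{|\beta|\,\|d\|_K^2}\lesssim
\sqrt{\frac{\lambda_1L}{C_1b\delta^2\varepsilon^2}}+\sqrt{\frac{(1+R)^2\lambda_1L}{C_1n\delta^2\varepsilon^2}}+\frac{\|\lambda\|_2\sqrt L+\lambda_1L}{C_1\sqrt{nb}\,\delta\varepsilon^2},
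$$
with an absolute implied constant. By (2), this ratio is below one for large $C_1$, so the test is correct.

Apply Proposition 4(a). If the class is nonempty, then $\varepsilon^2\le2B\lambda_1$, so $2Bb\ge L$. Truncating the Poisson sample sizes as in Appendix B gives errors at most $27\alpha^4\le\alpha$. ∎

**Proof of Proposition 1, necessity.** Let $\mathcal D$ consist of the mean-zero functions with $\|d\|_\infty\le\frac14$ and $\|d\|_K\ge\varepsilon$. Its class in Setting 2 is contained in the class of Setting 1. By Proposition 2(b), solvability implies $(\star)$ with
$$r=C\delta^2b,\qquad N=r+Cn\le2Cn.$$
Put $u_j=\varepsilon e_j/\sqrt{\lambda_j}$, so that $\|u_j\|_K=\varepsilon$.

*First condition.* By (3), $u_1\in\mathcal D$. For the point mass at $u_1$, (1) and $(\star)$ give
$$r\varepsilon^2\ge3\lambda_1L.\tag{7}$$

*Second condition.* It suffices to show $rN\varepsilon^4\ge\|\lambda\|_2^2L/800$. If $56N\varepsilon^2\lambda_1>\|\lambda\|_2^2$, this follows from (7). Assume the reverse inequality.

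We use a clipped Gaussian process as the prior. Let $\tau=16\varepsilon^2/\|\lambda\|_2^2$ and $f=\sum_j\sqrt{\tau\lambda_j}\,\zeta_je_j$. By (3), $\operatorname{Var}f(x)\le\tau\kappa\le2^{-16}$. Choose a smooth odd function $\varphi$ with $|\varphi|\le\frac18$ and $0\le\varphi'\le1$ that equals the identity on $[-\frac1{16},\frac1{16}]$. Set $d=\Pi\varphi(f)$, where $\Pi$ subtracts the $\mu$-mean. Then $\|d\|_\infty\le\frac14$. The Gaussian inequalities below are dimension-free, and apply here by truncating the series for $f$ and passing to the limit.

The variable $\|f\|_K^2=\tau\sum_j\lambda_j^2\zeta_j^2$ has mean $16\varepsilon^2$ and second moment at most three times its squared mean. Paley–Zygmund gives $\mathbb P(\|f\|_K\ge2\varepsilon)\ge3/16$. For the odd function $\psi(x)=x-\varphi(x)$, the Gaussian Poincaré inequality gives
$$
\mathbb E\|\psi(f)\|_K^2\le\tau\,\mathbb E\iint K(x,y)^2\psi'(f(x))\psi'(f(y))\,d\mu(x)\,d\mu(y)\le16\varepsilon^2\cdot256\tau\kappa\le\frac{\varepsilon^2}{16}.
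$$
The middle step uses $0\le\psi'(x)\le\mathbf 1\{|x|>\frac1{16}\}$ and Chebyshev's inequality. Hence $\|\psi(f)\|_K\le\varepsilon$ with probability at least $15/16$. Since $K$ annihilates constants, $\|d\|_K\ge\|f\|_K-\|\psi(f)\|_K$. Therefore $\mathbb P(d\in\mathcal D)\ge1/8$.

Next, we use the Maurey–Pisier inequality (Pisier, 1986). For Lipschitz $\Phi$ and independent standard Gaussians $\zeta,\tilde\zeta$, it states that
$$\mathbb Ee^{\Phi(\zeta)-\mathbb E\Phi}\le\mathbb Ee^{\frac\pi2\langle\nabla\Phi(\zeta),\tilde\zeta\rangle}.$$
Let $d_1,d_2$ be built from independent copies $f_1,f_2$ of $f$. Apply the inequality first in $f_1$ and then in $f_2$. At each step the exponent is odd in that variable, so its conditional mean is zero. We obtain
$$
\mathbb Ee^{N\langle d_1,d_2\rangle}\le\mathbb E\exp\Big(\frac{\pi^2}4N\langle\tilde\zeta_1,T\tilde\zeta_2\rangle\Big),\qquad T=\tau K^{1/2}D_1\Pi D_2K^{1/2},
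$$
where $D_i$ is multiplication by $\varphi'(f_i)$, and $T$ is independent of $\tilde\zeta_1,\tilde\zeta_2$.

Since $\|D_1\Pi D_2\|_{\rm op}\le1$, Hölder's inequality for Schatten norms gives $\|T\|_{\rm op}\le\tau\lambda_1$ and $\|T\|_{\rm HS}\le\tau\|\lambda\|_2$. Our assumption on $N$ permits (6), which bounds the last expectation by $\exp(1600N^2\varepsilon^4/\|\lambda\|_2^2)$.

Conditioning the prior on $\mathcal D$ costs a factor of at most $64$. By $(\star)$ and (1),
$$4\frac NrL<1600\frac{N^2\varepsilon^4}{\|\lambda\|_2^2}+\log64+\frac14.$$
As $\log64+\frac14\le2L\le2(N/r)L$, the required bound follows.

*Third condition.* For $R\le1$, this follows from the first condition. For $R>1$, fix $p=1$ and $z=1+Ru_1$, and compare
$$q_0=1+u_2,\qquad q_1=1+u_2+tu_1,\qquad t=2\delta/R\le1.$$
By (3), all of these are densities in $[\frac12,\frac32]$. The signal rates are $0$ and $Rt/(1+t^2)\ge\delta$, respectively. In both cases $\|q_i-p\|_K\ge\varepsilon$ and $\|v\|_K\le\|z-p\|_K=R\varepsilon$, so both triples belong to the class.

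Only the signal simulations differ, and
$$\mathrm{KL}(q_1\|q_0)\le\int\frac{(q_1-q_0)^2}{q_0}\,d\mu\le\frac{8\delta^2\varepsilon^2}{R^2\lambda_1}.$$
The Bretagnolle–Huber inequality gives $2\alpha\ge\frac12e^{-n\,\mathrm{KL}(q_1\|q_0)}$. Since $\log\frac1{4\alpha}\ge L/2$, we conclude that $n\ge R^2\lambda_1L/(16\delta^2\varepsilon^2)$. ∎
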